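\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\pb}{\mathbf{P}}
\newcommand{\eb}{\mathbf{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\RE}{\mathop{\rm Re}}

\begin{document}

\title{Loss of Rate in Maximum Likelihood Estimation\\
of the Location of a $0$-type Singularity\\ by Poisson Observations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We observe $n$ realizations of a Poisson process on $[0,T]$ whose intensity is
a known function shifted by an unknown $\theta$. This function vanishes only at
the origin, and is the sum of a power term of order $p\in(0,1)$ and a
remainder. Dachian proved that the maximum likelihood estimator (MLE) and the
Bayesian estimators converge at the rate $n^{1/(p+1)}$ if the remainder is
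H\"older continuous of order $\varkappa>(p+1)/2$. We show that this threshold is
sharp. For $\varkappa=(p+1)/2$ the rate persists, but the limit laws and the
efficiency bound may fail. For $p<\varkappa<(p+1)/2$ the worst-case rate of the
MLE is exactly $(n/\ln n)^{1/(p+1)}$. The loss occurs for one fixed intensity,
infinitely differentiable away from its zero: along a subsequence of sample
sizes, at every $\theta$, with probability tending to one. For this intensity
the Bayesian estimators keep the rate $n^{1/(p+1)}$. We also find the worst-case
rate for all moduli of continuity satisfying two monotonicity conditions.
\end{abstract}

\section{Introduction}

Estimating a shift from inhomogeneous Poisson observations is a standard
testing ground for likelihood methods (see Kutoyants~\cite{Kut,Kut2}). Given $n$
independent realizations of a process of intensity $S_\theta(t)=s(t-\theta)$,
$0\le t\le T$, with $s$ known, one usually compares the maximum likelihood
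estimator (MLE) $\wh\theta_n$ with the Bayesian estimators (BE) $\wt\theta_n$.
In the classical situations they share the same rate. It is $\sqrt n$ for a
smooth positive $s$, it is $n$ for a jump, and it is $n^{1/(2p+1)}$ for a cusp of
order $p<1/2$ (Dachian~\cite{Cusp}). The MLE loses at most a constant factor.

Dachian~\cite{Dach} reached the same conclusion for a $0$-type singularity,
that is, for a function $s$ which is positive outside $0$ and has the form
$$
s(t)=d(t)|t|^p+\psi(t),\qquad 0<p<1,\quad\psi(0)=0,
$$
where $d(t)=a>0$ for $t<0$ and $d(t)=b>0$ for $t>0$. Assuming that $\psi$ is
H\"older continuous of order $\varkappa>(p+1)/2$, he proved that both estimators
converge at the rate $n^{1/(p+1)}$, found their limit laws, and showed that the
BE are asymptotically efficient.

The remainder $\psi$ is negligible near the singularity as soon as
$\varkappa>p$. Moreover, $\psi$ is known, so its roughness would seem only to help
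in locating $\theta$. One may therefore expect that at least the rate survives
on the whole range $\varkappa>p$. We show that for the MLE it does not.

If $\varkappa>(p+1)/2$, the results of~\cite{Dach} apply. We extend them to
remainders with modulus of continuity $o(h^{(p+1)/2})$.

If $\varkappa=(p+1)/2$, the error of the MLE is still $O(n^{-1/(p+1)})$, but the
limit laws and the lower bound on the risks may fail.

If $p<\varkappa<(p+1)/2$, the worst-case error of the MLE is of exact order
$(\ln n/n)^{1/(p+1)}$. This is our main result. The order is attained, along a
subsequence and at every $\theta$, by a single function $s$ which is $C^\infty$
outside $0$. For this $s$ the BE keep the rate $n^{1/(p+1)}$, and so does the
midpoint of the longest interval without events, an estimator which does not use
$s$ at all.

The loss is not explained by some values of $\theta$ offering more room for
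overfitting than others, since the random field created by our perturbation is
asymptotically stationary. Instead, we use lacunary frequencies to encode about
$\ln n$ nearly independent nuisance phases in the fine digits of $\theta$. They
are arranged so that the likelihood, maximized over the fine digits, is biased
towards a wrong value of the coarse ones. The bias of a profile likelihood with
many nuisance parameters goes back to Neyman and Scott~\cite{NS}. Here it has to
be produced inside a one-parameter shift family. Its source is the inequality
$|1+i|+|1-i|>|1+1|+|1-1|$, an elementary case of the failure of the majorant
property of Hardy and Littlewood~\cite{HL}.

For i.i.d.\ observations many failures of the MLE are known. See
Bahadur~\cite{Bah}, Ferguson~\cite{Fer} and Le~Cam~\cite{LC} for inconsistency,
Birg\'e and Massart~\cite{BM} for suboptimal rates in large nonparametric
classes, and Baraud, Birg\'e and Sart~\cite{BBS} for shift families with unbounded
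density. Recent work on shift families is mainly non-asymptotic. Gupta, Lee,
Price and Valiant~\cite{GLPV} study a smoothed MLE. Compton and
Valiant~\cite{CV} construct densities, depending on $n$, for which no estimator
attains the two-point testing bound. Wang and Gao~\cite{WG} show that the MLE
attains it for symmetric log-concave densities. We know of no earlier example of
a fixed H\"older continuous shape, known up to a scalar shift, for which the MLE
has a slower rate than the BE.

Our upper bounds for the MLE follow the method of Ibragimov and
Khasminskii~\cite{IKh}, as applied in~\cite{Dach}. The lower bound uses the
classical near independence of lacunary phases and a gliding hump argument.

\section{Main results}

Fix $p\in(0,1)$ and $a,b>0$, and put $\nu=1/(p+1)\in(1/2,1)$ and
$s_0(t)=d(t)|t|^p$. We observe $n$ independent Poisson processes
$X_1,\dots,X_n$ on $[0,T]$ of intensity $S_\theta(t)=s(t-\theta)$, where
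$\theta\in\Theta=(\alpha,\beta)\subseteq(0,T)$ and $s=s_0+\psi$ is a known
function on $[-T,T]$. The likelihood ratio is
$$
L(\theta',\theta)=\exp\Bigl\{\sum_{i=1}^n\int_0^T\ln\frac{S_{\theta'}}{S_\theta}
\,dX_i-n\int_0^T(S_{\theta'}-S_\theta)\,dt\Bigr\},
$$
and we put $Z_n(u)=L(\theta+un^{-\nu},\theta)$. The MLE $\wh\theta_n$ is any
measurable maximizer of the likelihood on $[\alpha,\beta]$. The BE $\wt\theta_n$
is the posterior mean for a prior density $q$, positive and continuous on
$[\alpha,\beta]$. The letter $\mathbf K$ denotes an arbitrary compact subset of
$\Theta$.

We call $\omega:(0,\infty)\to(0,\infty)$ an \emph{admissible modulus} if
$\omega(h)/h$ is nonincreasing and $\omega(h)/h^\gamma$ is nondecreasing for some
$\gamma>p$. Put $\|f\|_\omega=\sup_{x\ne y}|f(x)-f(y)|/\omega(|x-y|)$ and
$$
\cS(\omega,R)=\bigl\{s=s_0+\psi:\ \psi(0)=0,\ \|\psi\|_\omega\le R,\
s\ge s_0/(1+R)\bigr\}.
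$$
The union $\cS(\omega)$ of these classes over $R>0$ consists of all $s$, positive
outside $0$, with $\psi(0)=0$ and $\|\psi\|_\omega<\infty$. We call $s$
\emph{tame} if it is positive and $C^\infty$ outside $0$, and $\psi$ is Lipschitz
with $\psi(0)=0$. Tame functions belong to every $\cS(\omega)$.

Let us recall the results of~\cite{Dach}. If $s\in\cS(h^\varkappa)$ with
$\varkappa>(p+1)/2$, the finite-dimensional distributions of $Z_n$ converge to
those of a process $Z$ depending only on $a,b,p$. With $\xi=\arg\max Z$ and
$\zeta=\int uZ(u)\,du\big/\int Z(u)\,du$, the following statements hold.
\begin{itemize}
\item[(A)] For every $\theta_0\in\Theta$,
$$
\lim_{\delta\to0}\liminf_{n\to\infty}\inf_{\bar\theta_n}
\sup_{|\theta-\theta_0|<\delta}n^{2\nu}\eb_\theta(\bar\theta_n-\theta)^2
\ge\eb\zeta^2 .
$$
\item[(B)] $n^\nu(\wt\theta_n-\theta)\Rightarrow\zeta$ with all moments,
uniformly in $\theta\in\mathbf K$.
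\item[(C)] $n^\nu(\wh\theta_n-\theta)\Rightarrow\xi$ with all moments, uniformly
in $\theta\in\mathbf K$.
\end{itemize}

Throughout, $\omega$ is admissible and
$$
M_n=e+\sqrt n\,\omega(n^{-\nu}),\qquad
\varphi_n=\Bigl(\frac{\ln M_n}{n}\Bigr)^{\nu}.
$$
We always have $M_n=O(\sqrt n)$. The sequence $M_n$ is bounded if and only if
$\omega(h)=O(h^{(p+1)/2})$ as $h\to0$. For $\omega(h)=h^\varkappa$ with
$p<\varkappa<(p+1)/2$ we have $\varphi_n\asymp(\ln n/n)^\nu$.

\begin{theorem}\label{T1}
Let $R>0$. There are $C,c>0$ such that
\begin{equation}\label{up}
\pb_\theta\bigl(|\wh\theta_n-\theta|\ge x\varphi_n\bigr)\le Ce^{-cx^{p+1}}
\end{equation}
for all $s\in\cS(\omega,R)$, $\theta\in\Theta$, $n\ge1$ and $x\ge0$. Moreover, for
every $\theta\in\Theta$ and $k>0$,
$$
\sup_{s\in\cS(\omega,R)}\eb_\theta|\wh\theta_n-\theta|^k\asymp\varphi_n^k,
\qquad n\to\infty .
$$
\end{theorem}

The worst case is attained by one function, arbitrarily close to any tame one.

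\begin{theorem}\label{T2}
Suppose that $\limsup_{h\to0}\omega(h)/h^{(p+1)/2}=\infty$. For every tame
$\bar s$ and every $\varepsilon>0$ there exist a function $s\in\cS(\omega)$, which
is $C^\infty$ outside $0$ and satisfies $\|s-\bar s\|_\omega\le\varepsilon$, a
constant $c>0$, and integers $n_k$ with $n_k^\nu\varphi_{n_k}\to\infty$, such that
for every $\mathbf K$
$$
\lim_{k\to\infty}\ \inf_{\theta\in\mathbf K}\
\pb_\theta\bigl(|\wh\theta_{n_k}-\theta|>c\,\varphi_{n_k}\bigr)=1 .
$$
\end{theorem}

Thus $n^\nu(\wh\theta_n-\theta)$ is bounded in probability for all
$s\in\cS(\omega)$ if and only if $\omega(h)=O(h^{(p+1)/2})$.

The estimation problem itself does not become harder. The pooled events of
$X_1,\dots,X_n$ cut $[0,T]$ into intervals. Let $\theta_n^*$ be the midpoint of a
longest one.

\begin{theorem}\label{T3}
Let $s\in\cS(\omega)$. There are $C,c>0$ such that for all $\theta$, $n$ and
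$x\ge0$
$$
\pb_\theta\bigl(n^\nu|\theta_n^*-\theta|\ge x\bigr)\le Ce^{-cx^{p/2}},\qquad
\int_\Theta\eb_\theta(\wt\theta_n-\theta)^2q(\theta)\,d\theta\le Cn^{-2\nu}.
$$
If $s$ is $C^1$ outside $0$, as in Theorem~\ref{T2}, then
$n^\nu(\wt\theta_n-\theta)$ is bounded in probability uniformly in
$\theta\in\mathbf K$.
\end{theorem}

The last theorem locates the boundary of validity of (A)--(C).

\begin{theorem}\label{T4}
If $\omega(h)=o(h^{(p+1)/2})$ as $h\to0$, then {\rm(A)}, {\rm(B)} and {\rm(C)}
hold for all $s\in\cS(\omega)$. There is $s\in\cS(h^{(p+1)/2})$ for which all
three fail.
\end{theorem}

We now state the lemmas and deduce Theorems~\ref{T1} and~\ref{T2}. Put
$$
F(\theta_1,\theta_2)=\int_0^T\bigl(\sqrt{S_{\theta_1}}-\sqrt{S_{\theta_2}}\bigr)^2dt,
\qquad
\chi(\theta_1,\theta_2)=\int_0^T\frac{(S_{\theta_1}-S_{\theta_2})^2}{S_{\theta_1}}\,dt ,
$$
so that $F\le\chi$. The exponential formula for Poisson integrals
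(see~\cite[Chapter~1]{Kut}) gives
\begin{equation}\label{exp}
\begin{gathered}
\eb_\theta L^{1/2}(\theta_1,\theta)=e^{-nF(\theta_1,\theta)/2},\qquad
\eb_\theta L^{-1}(\theta_1,\theta)=e^{n\chi(\theta_1,\theta)},\\
\eb_\theta\bigl|L^{1/2}(\theta_1,\theta)-L^{1/2}(\theta_2,\theta)\bigr|^2
\le nF(\theta_1,\theta_2).
\end{gathered}
\end{equation}
The same formulas hold for observations restricted to a subset of $[0,T]$, with
the integrals restricted accordingly.

In the next two lemmas $s\in\cS(\omega,R)$, and $C,c$ are uniform over this
class.

\begin{lemma}\label{L1}
Let $h=|\theta_1-\theta_2|>0$, and let $s\ge s_0/B$. There is
$C_0=C_0(a,b,p,T)$ such that
$$
ch^{p+1}\le F(\theta_1,\theta_2)\le\chi(\theta_1,\theta_2)\le
C_0B\bigl(h^{p+1}+\|\psi\|_\omega^2\,\omega(h)^2\bigr).
$$
For each integer $j\ge2$,
$$
\int_0^T\Bigl|\ln\frac{S_{\theta_2}}{S_{\theta_1}}\Bigr|^jS_{\theta_1}\,dt\le
C_j\bigl(h^{p+1}+\omega(h)^2h^{(j-2)(\gamma-p)}\bigr).
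$$
\end{lemma}

\begin{lemma}\label{L2}
For all $\theta$, $n$, $x\ge0$ and $0<\delta\le1$,
$$
\pb_\theta\Bigl(\sup_{|u|\ge x}Z_n(u)\ge\delta\Bigr)\le
C\delta^{-2}M_n^{1/\gamma}e^{-cx^{p+1}} .
$$
\end{lemma}

The third lemma is the core of the construction. Given distinct nonzero vectors
$\mathbf k_1,\dots,\mathbf k_J\in\{0,1,2\}^r$, numbers $e_j\in\{0,1\}$ and
amplitudes $\sigma_j>0$, put
$$
G(\mathbf z;\mathbf x,y)=\RE\sum_{j=1}^J\sigma_jz_j\,
e^{i(\mathbf k_j\cdot\mathbf x+e_jy)},\qquad
\mathbf z\in\mathbb C^J,\ \mathbf x\in\mathbb R^r,\ y\in\mathbb R .
$$
Let $\boldsymbol\eta\in\mathbb C^J$ have independent $\mathcal N(0,1)$ real and
imaginary parts. Up to a constant,
$G(\boldsymbol\sigma+\boldsymbol\eta;\mathbf x,y)$ is the log-likelihood of the
phases $(\mathbf x,y)$ in a Gaussian model whose true phases are zero. For
$\delta>0$ put
$$
\Phi_0(\mathbf z)=\max_{\mathbf x}\max_{|y|\le\delta}G(\mathbf z;\mathbf x,y),
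\qquad
\Phi_1(\mathbf z)=\max_{\mathbf x}
\min_{\substack{|\mathbf x'-\mathbf x|_\infty\le\delta\\|y-\pi/2|\le\delta}}
G(\mathbf z;\mathbf x',y).
$$

\begin{lemma}\label{L3}
One can choose $r$, $J$, $\mathbf k_j$, $e_j$, $\sigma_j$ and $\delta\in(0,1)$ so
that
$$
g:=\tfrac14\,\eb\bigl[\Phi_1(\boldsymbol\sigma+\boldsymbol\eta)-
\Phi_0(\boldsymbol\sigma+\boldsymbol\eta)\bigr]>0 .
$$
\end{lemma}

The fourth lemma transfers this bias to our model. For
$0<\tau<(\beta-\alpha)/6$ put $\Theta_\tau=[\alpha+3\tau,\beta-3\tau]$.

\begin{lemma}\label{L4}
Let $\bar s\ge s_0/B$ be tame. There are $C^\infty$ functions $f_n$ supported in
$(\tau,2\tau)$, and a constant $c_*>0$ depending only on $a,b,p,T,B$, with the
following properties. Put $s_n=\bar s\,e^{f_n}$. Along any sequence of $n$ with
$M_n\to\infty$ we have $\|f_n\|_\infty\to0$ and $\|s_n-\bar s\|_\omega\to0$, and in
the model defined by $s_n$ the probability of the event
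\begin{equation}\label{event}
\sup_{\theta'\in\Theta}\ln L(\theta',\theta)\ge
1+\sup_{|\theta'-\theta|\le c_*\varphi_n}\ln L(\theta',\theta)
\end{equation}
tends to $1$ uniformly in $\theta\in\Theta_\tau$.
\end{lemma}

\noindent\textbf{Proof of Theorem~\ref{T1}.}
Since $Z_n(0)=1$, Lemma~\ref{L2} bounds the left side of~\eqref{up} by
$C\exp\{(1/\gamma-cx^{p+1})\ln M_n\}$. As $\ln M_n\ge1$, this gives~\eqref{up} and
the upper bound on the moments.

For the lower bound, apply Lemma~\ref{L4} with $\bar s=s_0$ and
$\Theta_\tau\ni\theta$. There is $M^*$ such that, whenever $M_n\ge M^*$, we have
$s_n\in\cS(\omega,R)$ and $|\wh\theta_n-\theta|>c_*\varphi_n$ with probability at
least $1/2$. When $M_n<M^*$ we have $\varphi_n\le Cn^{-\nu}$, and we use (C) with
$s=s_0$, together with
\begin{equation}\label{pos}
0<\eb\zeta^2\le\eb\xi^2 .
\end{equation}
The second inequality in~\eqref{pos} follows from (A) and (C). For the first,
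note that $nF(\theta,\theta+n^{-\nu})$ is bounded for $s=s_0$. Hence no estimator
has risk $o(n^{-2\nu})$ at both points, and (B) applies. \hfill$\square$

\medskip\noindent\textbf{Proof of Theorem~\ref{T2}.}
By assumption $M_n$ is unbounded. Choose $B$ with $\bar s\ge2s_0/B$, and put
$s^{(1)}=\bar s$, $n_0=1$ and $\tau_k=8^{-k}(\beta-\alpha)$. Given a tame
$s^{(k)}\ge s_0/B$, Lemma~\ref{L4} with $\tau=\tau_k$ provides $n_k>n_{k-1}$ with
$M_{n_k}\ge k$ and a tame function $s^{(k+1)}=s^{(k)}e^{f^{(k)}}$ such that
$$
\|f^{(k)}\|_\infty\le2^{-k-1}/n_{k-1},\qquad
\|s^{(k+1)}-s^{(k)}\|_\omega\le2^{-k}\varepsilon ,
$$
and such that~\eqref{event} has probability at least $1-1/k$ in the model
$s^{(k+1)}$, for $n=n_k$ and all $\theta\in\Theta_{\tau_k}$. Since
$\sum\|f^{(k)}\|_\infty<\ln2$, the bound $s^{(k+1)}\ge s_0/B$ persists. So $c_*$
does not depend on $k$.

Let $s=\bar s\exp\sum_kf^{(k)}$. The sum is locally finite outside $0$, so $s$ is
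$C^\infty$ there. Also $s\in\cS(\omega)$ and $\|s-\bar s\|_\omega\le\varepsilon$.
Outside $0$ we have $|\ln(s/s^{(k+1)})|\le2^{-k}/n_k$. Hence the laws of $n_k$
observations in the models $s$ and $s^{(k+1)}$ differ by $O(2^{-k})$ in total
variation. Their log-likelihood ratios differ, uniformly in $\theta'$, by at most
$C2^{-k}(1+n_k^{-1}\sum_iX_i(T))$, which tends to $0$ in probability. Thus
\eqref{event}, with $1/2$ in place of $1$, holds in the model $s$ with probability
tending to $1$, uniformly in $\theta\in\mathbf K$. On this event every maximizer
satisfies $|\wh\theta_{n_k}-\theta|>c_*\varphi_{n_k}$. \hfill$\square$

\section{Proofs of the Lemmas}

The constants $C$ and $c$ may change from one occurrence to the next. We begin
with two tools.

\medskip\noindent\emph{Chaining.} Let $k\ge2$, and let $Y$ be a continuous process
on $[0,1]$ with $\eb|Y(v)-Y(v')|^k\le K|v-v'|^{p+1}$ and
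$\pb(Y(v)\ge1/2)\le\epsilon$ for all $v,v'$. Then
\begin{equation}\label{chain}
\pb(\sup Y\ge1)\le C(k,p)\,(1+K)\,\epsilon^{p\nu}.
\end{equation}
Indeed, let $\Delta_i$ be the largest absolute increment of $Y$ between neighboring
points of the grid of step $2^{-i}$. Then $\eb\Delta_i^k\le K2^{-ip}$, and $\sup Y$
exceeds the maximum over the grid of step $2^{-j}$ by at most
$\sum_{i>j}\Delta_i$. By the Minkowski and Markov inequalities, the probability
in~\eqref{chain} is at most $(2^j+1)\epsilon+CK2^{-jp}$. We may assume
$\epsilon\le1$, and we take $2^j\asymp\epsilon^{-\nu}$.

\medskip\noindent\emph{Smooth parts of the likelihood.} Let $N$ be the pooled point
process, translated by $-\theta$. It is Poisson of intensity $ns$ on
$W=[-\theta,T-\theta]$. For $\bar s\in\cS(\omega)$ and $E\subseteq W$ put
$$
\ell_E(h)=\int_E\ln\frac{\bar s(t-h)}{\bar s(t)}\,N(dt)-
n\int_E\bigl(\bar s(t-h)-\bar s(t)\bigr)\,dt .
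$$
If $\bar s$ is $C^1$ outside $0$ and $E$ is at a positive distance from $0$, then
for small $h$
$$
\ell_E'(h)=-\int_E\frac{\bar s'}{\bar s}(t-h)\,\bigl[N(dt)-n\bar s(t-h)\,dt\bigr].
$$
Bounding the mean and the variance of this integral and integrating in $h$, we
get for small $H$
\begin{equation}\label{smooth}
\eb\sup_{|h|\le H}|\ell_E(h)|\le
CH\bigl(\sqrt n+nH+n\|s-\bar s\|_\infty\bigr).
\end{equation}

\medskip\noindent\textbf{Proof of Lemma~\ref{L1}.}
We have $\omega(h)\le Ch^\gamma$ for $h\le2T$, and hence
$c|t|^p\le s(t)\le C|t|^p$. Consider the interval of length $\epsilon h$,
$\epsilon<1/2$, which starts at $\theta_1$ and points towards $\theta_2$. On it,
$S_{\theta_1}\le C(\epsilon h)^p$ and $S_{\theta_2}\ge c(h/2)^p$. A small fixed
$\epsilon$ gives $F\ge ch^{p+1}$.

Next, by scaling,
$$
\int_{\mathbb R}\frac{(s_0(t\pm h)-s_0(t))^2}{s_0(t)}\,dt=
h^{p+1}\int_{\mathbb R}\frac{(s_0(z\pm1)-s_0(z))^2}{s_0(z)}\,dz .
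$$
The last integrand is $O(|z|^{-p})$ at $0$ and $O(|z|^{p-2})$ at infinity, so it is
integrable. Together with $\int_{-T}^Tdt/s_0<\infty$, this gives the bound on
$\chi$.

Finally put $y=t-\theta_1$. For $|y|\le2h$ we have
$|\ln(S_{\theta_2}/S_{\theta_1})|\le C+\bigl|\ln|1\pm h/y|\bigr|$, so by scaling this
region contributes at most $C_jh^{p+1}$. For $|y|>2h$ the ratio
$S_{\theta_2}/S_{\theta_1}$ lies between two positive constants, so
$$
\Bigl|\ln\frac{S_{\theta_2}}{S_{\theta_1}}\Bigr|\le
C\,\frac{|S_{\theta_2}-S_{\theta_1}|}{S_{\theta_1}}\le
C\Bigl(\frac h{|y|}+\frac{\omega(h)}{|y|^p}\Bigr).
$$
The first term contributes $C_jh^{p+1}$, since $j-p>1$. The second contributes at
most $C_j\omega(h)^2(\omega(h)/h^p)^{j-2}\int_{-T}^T|y|^{-p}dy$, and
$\omega(h)/h^p\le Ch^{\gamma-p}$. \hfill$\square$

\medskip\noindent\textbf{Proof of Lemma~\ref{L2}.}
Put $\rho=n^{-\nu}M_n^{-1/\gamma}$, and let $h=|\theta_1-\theta_2|=v\rho$ with
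$v\le1$. Then
$$
nh^{p+1}\le v^{p+1},\qquad n\omega(h)^2\le v^{2\gamma},\qquad h\le v .
$$
Under $\pb_{\theta_1}$, the cumulant of order $j\ge2$ of $\ln L(\theta_2,\theta_1)$
is $n\int\ln^j(S_{\theta_2}/S_{\theta_1})S_{\theta_1}dt$. The mean is at most
$n\chi(\theta_2,\theta_1)$ in absolute value, because
$0\le x-1-\ln x\le(x-1)^2/x$. By Lemma~\ref{L1}, the cumulant of each order $j\ge1$
is therefore bounded by $C_j(v^{p+1}+v^{j(\gamma-p)})$.

Fix an even $k\ge(p+1)/(\gamma-p)$. The $k$-th moment is a sum of products of
cumulants whose orders add up to $k$. Hence
$\eb_{\theta_1}|\ln L(\theta_2,\theta_1)|^k\le Cv^{p+1}$, and the same holds with
$\theta_1,\theta_2$ interchanged. The inequality
$|x^{1/k}-y^{1/k}|^k\le(x+y)|\ln(x/y)|^k$ and a change of measure give
$$
\eb_\theta\bigl|L^{1/k}(\theta_1,\theta)-L^{1/k}(\theta_2,\theta)\bigr|^k\le
Cv^{p+1}.
$$

For $j\ge0$, cover the range $x+j\le|u|\le x+j+1$ by at most $CM_n^{1/\gamma}$
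subintervals of length at most $n^\nu\rho$. On each of them, rescaled to $[0,1]$,
apply~\eqref{chain} to $Y=(Z_n/\delta)^{1/k}$. We may take $K=C/\delta$ and, by
\eqref{exp} and Lemma~\ref{L1}, $\epsilon=C\delta^{-1/2}e^{-c(x+j)^{p+1}}$. Summing
over the subintervals and over $j$ proves the lemma. \hfill$\square$

\medskip\noindent\textbf{Proof of Lemma~\ref{L3}.}
Put $\Gamma(y)=\eb\max_{\mathbf x}G(\boldsymbol\sigma+\boldsymbol\eta;\mathbf x,y)$.
The function $G$ is Lipschitz in $(\mathbf x,y)$ with an integrable constant, so
$4g\to\Gamma(\pi/2)-\Gamma(0)$ as $\delta\to0$. It suffices to make this difference
positive.

Take a number $A>0$ and an integer $D$, and put $\varepsilon=D^{-1/3}$. With
$\mathbf x=(x,x_0,\dots,x_D)$ and the noise variables relabeled, let $G$ be the real
part of
$$
A(A+\eta)e^{2ix}+6e^{ix_0}\bigl[6+\eta_0+(6+\eta_0')e^{i(x+y)}\bigr]+
\varepsilon\sum_{l=1}^De^{ix_l}\bigl[\varepsilon+\eta_l+(\varepsilon+\eta_l')e^{ix}\bigr].
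$$
This has the required form, with $r=D+2$ and $J=2D+3$. The first term will confine
$x$ to $\{0,\pi\}$. The last will choose between these two values almost at random.
The middle term then produces the bias.

Maximizing over $x_0,\dots,x_D$ leaves
$$
A\,|A+\eta|\cos\bigl(2x+\arg(A+\eta)\bigr)+U(x+y)+V(x),
$$
where
$$
U(y)=6\,\bigl|6+\eta_0+(6+\eta_0')e^{iy}\bigr|,\qquad
V(x)=\varepsilon\sum_{l=1}^D\bigl|\varepsilon+\eta_l+(\varepsilon+\eta_l')e^{ix}\bigr| .
$$

First let $A\to\infty$. Then $A|A+\eta|\to\infty$ and $\arg(A+\eta)\to0$. So the
maximum over $x$, less $A|A+\eta|$, tends almost surely to
$$
m(y)=\max\{U(y)+V(0),\,U(y+\pi)+V(\pi)\}.
$$
It is bounded in absolute value by $\max U+\max V$, which is integrable. Hence
$\Gamma(\pi/2)-\Gamma(0)\to\eb[m(\pi/2)-m(0)]$.

Next let $D\to\infty$. We have
$$
V(0)-V(\pi)=\varepsilon\sum_{l=1}^D
\bigl(|2\varepsilon+\eta_l+\eta_l'|-|\eta_l-\eta_l'|\bigr).
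$$
The variables $\eta_l+\eta_l'$ and $\eta_l-\eta_l'$ are independent and identically
distributed, and $v\mapsto\eb|v+\eta_l+\eta_l'|$ is smooth and even. So
$V(0)-V(\pi)$ has mean $O(D\varepsilon^3)=O(1)$, while its standard deviation is of
order $\varepsilon\sqrt D=D^{1/6}$. By Lyapunov's theorem, for each fixed $t$, both
$\pb(V(0)-V(\pi)>t)$ and $\pb(V(0)-V(\pi)<-t)$ tend to $1/2$.

The variable $m(y)-\max\{V(0),V(\pi)\}$ always lies between $U(y)$ and $U(y+\pi)$.
It equals the former if $V(0)-V(\pi)>\max U$, and the latter if
$V(0)-V(\pi)<-\max U$. Since $U$ is independent of $V$, its expectation tends to
$$
\bar u(y)=\tfrac12\bigl(\eb U(y)+\eb U(y+\pi)\bigr).
$$
Jensen's inequality and the bound $\eb|\eta_0+\eta_0'e^{iy}|\le2$ give
$$
36\,|1+e^{iy}|\le\eb U(y)\le36\,|1+e^{iy}|+12 .
$$
Thus $\bar u(\pi/2)\ge36\sqrt2>48\ge\bar u(0)$. Choosing $D$ large, and then $A$
large, we obtain $\Gamma(\pi/2)>\Gamma(0)$. \hfill$\square$

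\medskip\noindent\textbf{Proof of Lemma~\ref{L4}.}
Fix the objects given by Lemma~\ref{L3} and an integer $Q\ge1+\pi/\delta$. All limits
are taken as $M_n\to\infty$, which implies $n\to\infty$, and are uniform in
$\theta\in\Theta_\tau$. Generic constants may now depend on $\bar s$ and $\tau$.

\smallskip\emph{Step 1: the perturbation.} With $C_0$ from Lemma~\ref{L1}, put
$$
m=\Bigl\lfloor\frac{\ln M_n}{2r\ln Q}\Bigr\rfloor,\qquad
H=\Bigl(\frac{gm}{2C_0Bn}\Bigr)^\nu,\qquad\lambda=n^\nu,\qquad\mu=\frac\pi H .
$$
Then $m\to\infty$, $m\le C\ln n$ and $\mu/\lambda\to0$. Since $\nu>1/2$, we also have
$\sqrt n/\lambda\to0$ and $m^2H\sqrt n\to0$. Eventually
$\delta H/\pi\ge c_*\varphi_n$, with $c_*$ depending only on $a,b,p,T,B$.

For $1\le l\le m$ and $1\le j\le J$ put
$$
\mathbf v_l=\lambda Q^{(l-1)r}(Q,Q^2,\dots,Q^r),\qquad
\Lambda_{lj}=\mathbf k_j\cdot\mathbf v_l+e_j\mu .
$$
By uniqueness of expansions in base $Q$, the numbers
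$\mathbf k_j\cdot\mathbf v_l/\lambda$ are distinct positive multiples of $Q$, smaller
than $Q^{mr+1}$. So the frequencies $\Lambda_{lj}$ are at least $\lambda$ apart and
lie in $[\lambda,\Lambda]$, where $\Lambda=\lambda Q^{mr+1}$.

Let $I=[\tau,2\tau]$. Take a real $C^\infty$ function $w$ with compact support in the
interior of $I$ and $\int w^2\bar s\,dt=2$. Define
$$
f_n(t)=\frac{w(t)}{\sqrt n}\sum_{l=1}^m\sum_{j=1}^J\sigma_j\cos(\Lambda_{lj}t).
$$
Then $\|f_n\|_\infty\le Cm/\sqrt n\to0$, and the increments of $s_n-\bar s$ over a
distance $h$ are at most $Cmn^{-1/2}\min(1,\Lambda h)$. On the other hand,
admissibility gives
$$
\omega(h)\ge\omega(1/\Lambda)\min(1,\Lambda h)\ge
Q^{-mr-1}\omega(n^{-\nu})\min(1,\Lambda h).
$$
Since $Q^{mr}\le\sqrt{M_n}$, we get
$\|s_n-\bar s\|_\omega\le C\sqrt{M_n}\,\ln M_n/(M_n-e)\to0$.

\smallskip\emph{Step 2: the likelihood.} Now $N$ has intensity $ns_n$ on
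$W\supseteq[-3\tau,3\tau]$. For $|h|\le H$ and large $n$, the support of $w(\cdot-h)$
lies in $I$, and the integral of $(s_n-\bar s)(\cdot-h)$ over $W$ does not depend on
$h$. Therefore
$$
\ln L(\theta+h,\theta)=\ell_{W\setminus I}(h)+\ell_I(h)+
\int f_n(t-h)\,N(dt)-\int f_n(t)\,N(dt).
$$
By~\eqref{smooth}, $\eb\sup_{|h|\le H}|\ell_I(h)|\le CmH\sqrt n\to0$.

For a smooth function $v$ supported in $I$ put
$$
Y_{lj}[v]=\frac1{\sqrt n}\int v(t)e^{-i\Lambda_{lj}t}\,N(dt),
$$
so that
$$
\int f_n(t-h)\,N(dt)=\RE\sum_{l,j}\sigma_je^{i\Lambda_{lj}h}\,Y_{lj}[w(\cdot-h)].
$$
On $I$ we have $s_n=\bar s(1+f_n)+O(m^2/n)$. Integration by parts gives
\begin{equation}\label{mean}
\eb Y_{lj}[v]=\sum_{l',j'}\sigma_{j'}\int vw\bar s\,\cos(\Lambda_{l'j'}t)\,
e^{-i\Lambda_{lj}t}\,dt+O\Bigl(\frac{\sqrt n}\lambda+\frac{m^2}{\sqrt n}\Bigr),
\end{equation}
uniformly over $v$ bounded in $C^1$. The variance of $Y_{lj}[v]$ is $O(1)$. In
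particular $\eb|Y_{lj}[w'(\cdot-h)]|\le Cm$ for $|h|\le H$. Integrating in $h$, we see
that replacing $w(\cdot-h)$ by $w$ in all the terms causes an error whose supremum
over $|h|\le H$ has expectation at most $Cm^2H\to0$.

Writing $\mathbf Y_l=(Y_{lj}[w])_{j\le J}$, we obtain, uniformly in $|h|\le H$,
\begin{equation}\label{dec}
\ln L(\theta+h,\theta)=\ell_{W\setminus I}(h)+P(h)-\int f_n\,dN+o_{\pb}(1),
\end{equation}
where
$$
P(h)=\sum_{l=1}^mG(\mathbf Y_l;h\mathbf v_l,\mu h).
$$

\smallskip\emph{Step 3: a law of large numbers.} By~\eqref{mean} and the separation
of the frequencies, $\eb Y_{lj}[w]=\sigma_j+O(m/\lambda)+o(1)$. The covariances of the
$Y_{lj}[w]$, with and without conjugation, are
$$
\int w^2s_n\,e^{-i(\Lambda_{lj}-\Lambda_{l'j'})t}\,dt\qquad\text{and}\qquad
\int w^2s_n\,e^{-i(\Lambda_{lj}+\Lambda_{l'j'})t}\,dt .
$$
The first is $2+o(1)$ if $(l,j)=(l',j')$ and $o(1)$ otherwise. The second is always
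$o(1)$. Joint cumulants of order $k\ge3$ are $O(n^{1-k/2})$. These estimates are
uniform in the indices. So, for any choice of $l\ne l'$ depending on $n$, the pair
$(\mathbf Y_l,\mathbf Y_{l'})$ converges in law, with all moments, to two independent
copies of $\boldsymbol\sigma+\boldsymbol\eta$.

The function $\Psi=\Phi_1-\Phi_0$ is Lipschitz. Hence, uniformly in $l\ne l'$, the
mean of $\Psi(\mathbf Y_l)$ tends to $4g$, its variance is bounded, and its covariance
with $\Psi(\mathbf Y_{l'})$ tends to $0$. Chebyshev's inequality gives
\begin{equation}\label{lln}
\pb\Bigl(\sum_{l=1}^m\Psi(\mathbf Y_l)\ge3gm\Bigr)\to1 .
\end{equation}

\smallskip\emph{Step 4: choosing the phases.} If $|h|\le\delta H/\pi$, then
$|\mu h|\le\delta$, and so $P(h)\le\sum_l\Phi_0(\mathbf Y_l)$.

To get a large value of $P$, prescribe for each $l$ a vector $\mathbf x_l$ attaining
the maximum in $\Phi_1(\mathbf Y_l)$. This prescribes a target for each of the phases
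$\lambda Q^ih$, $1\le i\le mr$. Start from the interval $|h-H/2|\le\delta/\lambda$. It
lies in $[0,H]$, and $|\mu h-\pi/2|\le\delta$ on it. On any interval of length
$2\delta/(\lambda Q^{i-1})$ the phase $\lambda Q^ih$ sweeps a length
$2\delta Q\ge2\pi+2\delta$. So this interval contains one of length
$2\delta/(\lambda Q^i)$ on which the phase is within $\delta$ of its target, modulo
$2\pi$. After $mr$ steps we find a point $h$ with
$P(h)\ge\sum_l\Phi_1(\mathbf Y_l)$.

Let $h^*$ be the leftmost maximizer of $P$ on $[-H,H]$. By~\eqref{lln}, with
probability tending to $1$,
\begin{equation}\label{gain}
P(h^*)\ge3gm+\sup_{|h|\le\delta H/\pi}P(h).
\end{equation}

\smallskip\emph{Step 5: the singularity cannot offset the gain.} On $W\setminus I$
the intensity of $N$ is $n\bar s$. So $\exp\ell_{W\setminus I}$ is a likelihood ratio
process of the tame model. We may use~\eqref{exp}, and Lemma~\ref{L1} with the modulus
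$\omega(h)=h$. For every fixed $|h|\le H$,
$$
\pb\bigl(\ell_{W\setminus I}(h)\le-gm\bigr)\le
\exp\bigl\{-gm+C_0BnH^{p+1}+CnH^2\bigr\}=e^{-gm/2+o(1)} .
$$
The point $h^*$ depends only on the events in $I$, and is thus independent of
$\ell_{W\setminus I}$. So the same bound holds at $h=h^*$.

Next apply~\eqref{chain} with $k=2$ to $Y=\exp\{(\ell_{W\setminus I}-gm)/2\}$ on
$[-H,H]$, rescaled to $[0,1]$. We may take $K=Cme^{-gm}$ and $\epsilon=2e^{-gm/2}$.
Hence $\sup_{|h|\le H}\ell_{W\setminus I}(h)<gm$ with probability tending to $1$.

Combining these two bounds with~\eqref{dec} and~\eqref{gain}, we find that with
probability tending to $1$
$$
\ln L(\theta+h^*,\theta)-\sup_{|h|\le\delta H/\pi}\ln L(\theta+h,\theta)
\ge3gm-2gm-1\ge1 .
$$
This implies~\eqref{event}. \hfill$\square$

\section{Proofs of Theorems~\ref{T3} and~\ref{T4}}

\noindent\textbf{Proof of Theorem~\ref{T3}.}
We may assume $Tn^\nu\ge2$ and $x\ge1$. In the variable $z=n^\nu(t-\theta)$ the
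intensity of the pooled process lies between $c|z|^p$ and $C|z|^p$, and the
observation window contains $[0,1]$ or $[-1,0]$. The number $N_0$ of events in that
unit interval is Poisson with bounded mean, and the longest gap has length at least
$1/(N_0+1)$. With $\epsilon=x^{-p/2}$, this length is less than $\epsilon$ with
probability at most $Ce^{-1/\epsilon}$.

A gap of length at least $\epsilon$ whose midpoint satisfies $|z|\ge x$ contains one
of the cells $\pm(x+j\epsilon/4,\,x+(j+1)\epsilon/4)$, $j\ge0$. The probability that
some such cell inside the window is empty is at most
$$
2\sum_{j\ge0}\exp\{-c\epsilon(x+j\epsilon/4)^p\}\le
C\epsilon^{-(p+1)/p}e^{-c\epsilon x^p}\le Ce^{-cx^{p/2}} .
$$
This proves the first bound. The second follows, because $\wt\theta_n$ minimizes the
integrated quadratic risk.

Now let $s$ be $C^1$ outside $0$, and let $\mathbf K$ be a nondegenerate interval. Put
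$$
V_n=n^\nu\int_\Theta|\theta'-\theta|\,q(\theta'\,|\,X_1,\dots,X_n)\,d\theta'
\ \ge\ n^\nu|\wt\theta_n-\theta| .
$$
The integrated expectation of $n^{-2\nu}V_n^2$ is at most twice the Bayes risk, so
\begin{equation}\label{avg}
\int_\Theta\eb_\theta V_n^2\,q(\theta)\,d\theta\le C .
\end{equation}
Put $H=n^{-\nu}\ln n$ and $\rho=n^{-1/p}$. Choose an interval
$E=[-\epsilon,\epsilon]$ contained in $W$ for all $\theta\in\mathbf K$, and define
$\ell_E$ with $\bar s=s$. The following three facts hold with probability tending to
$1$, uniformly in $\theta\in\mathbf K$.
\begin{itemize}
\item $L(\theta+h,\theta)\le\rho/n$ for all $|h|\ge H$, by Lemma~\ref{L2} with
$x=\ln n$.
\item $\int_0^\rho L(\theta+h,\theta)\,dh\ge\rho/2$. Indeed, by~\eqref{exp} and
Lemma~\ref{L1}, $\eb_\theta|L^{1/2}(\theta+h,\theta)-1|^2\le Cn\rho^{2p}\to0$ for
$0\le h\le\rho$.
\item $\sup_{|h|\le H}|\ln L(\theta+h,\theta)-\ell_E(h)|\le1/10$, by~\eqref{smooth}
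applied to $W\setminus E$.
\end{itemize}
Since $q$ is continuous and positive, for large $n$ they imply
$V_n^0/2\le V_n\le2V_n^0+1$, where
$$
V_n^0=n^\nu\int_{-H}^H|h|\,e^{\ell_E(h)}\,dh\bigg/\int_{-H}^He^{\ell_E(h)}\,dh .
$$
The law of $V_n^0$ does not depend on $\theta\in\mathbf K$. Averaging over $\mathbf K$
and using~\eqref{avg}, we see that $V_n^0$ is bounded in probability. Hence so is
$V_n$, uniformly on $\mathbf K$. \hfill$\square$

\medskip\noindent\textbf{Proof of Theorem~\ref{T4}.}
In~\cite{Dach}, statements (A)--(C) are obtained from Theorems 1.9.1, 1.10.2 and
1.10.1 of~\cite{IKh}, using three properties which hold uniformly in
$\theta\in\mathbf K$. They are the bounds
$$
\eb_\theta|Z_n^{1/2}(u_1)-Z_n^{1/2}(u_2)|^2\le C|u_1-u_2|^{p+1},\qquad
\eb_\theta Z_n^{1/2}(u)\le e^{-c|u|^{p+1}},
$$
and the convergence of the finite-dimensional distributions of $Z_n$ to those of $Z$.
If $\omega(h)=o(h^{(p+1)/2})$, the two bounds follow from~\eqref{exp} and
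Lemma~\ref{L1}.

For the convergence, write $Z_n=Z_n'Z_n''$, where the factors correspond to the
observations with $|t-\theta|\le An^{-\nu}$ and $|t-\theta|>An^{-\nu}$. For fixed
$u\ne0$ and $A>2|u|$, the computation in Lemma~\ref{L1} gives
$$
\eb_\theta\bigl|Z_n''(u)^{1/2}-1\bigr|^2\le
Cu^2A^{p-1}+Cn\,\omega(|u|n^{-\nu})^2 .
$$
This vanishes as $n\to\infty$ and then $A\to\infty$. In the variable
$z=n^\nu(t-\theta)$, the factor $Z_n'$ is the likelihood ratio of Poisson processes on
$[-A,A]$ with intensities $n^{p\nu}s((z-u)n^{-\nu})$. These converge uniformly to
$s_0(z-u)$, since $\gamma>p$. The corresponding laws converge in total variation, so
the finite-dimensional distributions of $Z_n'$ have limits which do not depend on
$\psi$ or $\theta$. Thus $Z_n$ has the same limit as for $\psi=0$, namely $Z$. This
proves the first assertion.

For the second, put $\varkappa=(p+1)/2$ and consider the Weierstrass function
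$$
\psi_0(t)=\sum_{j\ge0}2^{-j\varkappa}(1-\cos2^jt)\ge0 .
$$
It is H\"older continuous of order $\varkappa$, so $s=s_0+R\psi_0$ belongs to
$\cS(h^\varkappa)$. Below $R\ge1$ is large, and the constants do not depend on $R$.
Lemma~\ref{L1} with $B=1$ gives $F\le CR^2h^{p+1}$, where $h=|\theta_1-\theta_2|$.

Choose $j_0\ge0$ with $2\pi2^{-j_0}\le T$. On any interval of length $2\pi2^{-j_0}$,
the terms of $\psi_0(\cdot\pm h)-\psi_0$ of index $j\ge j_0$ are orthogonal. For small
$h$, the term with $1\le2^jh<2$ has $L^2$ norm at least $ch^\varkappa$, while the terms
with $j<j_0$ are $O(h)$. Also $\|s_0(\cdot\pm h)-s_0\|_{L^2}\le Ch^\varkappa$ on the
observation window, and $s\le CR$. So there is $h_0>0$, independent of $R$, such that
for large $R$
$$
F(\theta_1,\theta_2)\ge\frac{\|S_{\theta_1}-S_{\theta_2}\|_{L^2}^2}{4\max s}\ge
cR\,h^{p+1},\qquad h\le h_0 .
$$
Applying~\eqref{chain} with $k=2$ to $Z_n^{1/2}$ on unit intervals, and summing as in
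Lemma~\ref{L2}, we get
$$
\pb_\theta\bigl(x\le n^\nu|\wh\theta_n-\theta|\le h_0n^\nu\bigr)\le
CR^2e^{-cRx^{p+1}} .
$$
For fixed $R$, the event $|\wh\theta_n-\theta|>h_0$ has exponentially small probability
by~\eqref{up}. Integrating in $x$ yields
$$
\limsup_{n\to\infty}\ \sup_{\theta\in\Theta}\
n^{2\nu}\eb_\theta(\wh\theta_n-\theta)^2\le C\Bigl(\frac{\ln R}R\Bigr)^{2\nu}.
$$
For large $R$ this is less than $\eb\zeta^2$, which is at most $\eb\xi^2$
by~\eqref{pos}. So (A) and (C) fail. The integrated risk of the BE does not exceed
that of the MLE, so by Fatou's lemma (B) fails too. \hfill$\square$

\section{Concluding remarks}

\noindent\textbf{1.}\quad
An arbitrarily small unbounded factor in the critical modulus already costs the MLE its
rate. For example, if $\omega(h)=h^{(p+1)/2}\ln(1/h)$ near $0$, the worst-case error is
of exact order $(\ln\ln n/n)^{1/(p+1)}$.

\bigskip\noindent\textbf{2.}\quad
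The lower bound of Theorem~\ref{T1} holds for all large $n$, with a worst function that
depends on $n$. For one fixed function, Theorem~\ref{T2} gives the loss along a
subsequence. We make no claim about the other sample sizes, beyond the upper
bound~\eqref{up}.

\bigskip\noindent\textbf{3.}\quad
We have treated only $p>0$. For the $\infty$-type singularities of~\cite{Dach} the
likelihood is unbounded and the MLE is not defined. For H\"older orders
$\varkappa\le p$ the example of Theorem~\ref{T2} remains available, since the classes
are nested. However, the remainder may then change the order of the singularity, and our
upper bounds do not cover this case.

\end{document}
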